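# Learning Margin Classifiers From Noisy Labels By Cancelling Unknown, Image-Dependent Annotator Confusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The mistakes of an annotator depend on the image, often in a way too complicated to learn. We show that the true classifier can still be learned from one noisy label per image, with no clean labels and no knowledge of the confusion matrices. We make three assumptions:

1. Any two classes are separated by a function of $k$ halfspaces with margin $\gamma$.
2. For each class, some unknown fixed linear combination of the annotators' label probabilities is at least $\sigma$ on that class and vanishes on the others.
3. On each image, the average annotator prefers the true label to any other by at least $\beta$.

For $L$ classes, our algorithm reaches error $\varepsilon$ in time $(kL/\sigma\beta\varepsilon)^{O(k^3\log^2(1/\gamma))}$, times a polynomial in the dimension and the number of annotators. This is quasi-polynomial for constant $k$ and inverse-polynomial $\gamma,\sigma,\beta,\varepsilon$. We also give binary problems satisfying the assumptions, with every annotator at least 90% accurate on every image, on which statistical query algorithms need exponential resources if they pool the annotators or use only one of them.

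## 1. Introduction

Training labels are often collected from a pool of annotators, with a single label per image. The chance of a mistake depends both on the annotator and on the image. Tanno et al. [1] modelled the first effect with one fixed confusion matrix (CM) per annotator, following Dawid and Skene [2]. They proved that, under diagonal dominance, the exact fit of smallest trace is the true one. They left image-dependent noise and large numbers of classes to future work, and their theorem does not say how to find the optimum.

Once the CMs vary with the image, estimating them may be hopeless. It may also be unnecessary. If annotators react differently to the same sources of difficulty, a fixed combination of their responses can cancel the difficulty on all images at once. The obstacle is that this combination is unknown. With $R$ annotators and $L$ classes, exhaustive search for it takes time exponential in $RL$.

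Existing guarantees fall largely into two groups.

* *Algorithmic* results take a fixed, known, invertible CM and correct the updates or the loss [3, 4].
* *Identifiability* results allow unknown CMs, but assume an accurate model of the noisy labels or the global optimum of a nonconvex objective [1, 4, 5, 6].

Models with image dependence have been proposed [7, 8, 9]. For arbitrary feature distributions, we know of no algorithm that recovers the classifier in these models in time subexponential in both $RL$ and the inverse margin.

Here we give such an algorithm, under the three assumptions in the abstract (Theorem 1). It fits a predictor of the crowd's response that is merely *calibrated* against a family of polynomials. This predictor can be far from the true response. Our main lemma shows that it nevertheless inherits the cancellations of the true response, although the algorithm never learns what they are. An eigenvector computation then increases the trace of the joint CM of the crowd and the classifier, until the classifier is accurate.

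Theorem 2 shows that annotator identities are essential to this running time in the statistical query model. It is a computational counterpart to the experimental finding of [1] that modelling annotators separately helps.

**Other Related Works.** For one annotator and two classes, our third assumption is Massart noise. Polynomial-time algorithms for halfspaces reach a noisy-label error close to the largest noise rate [10], which need not recover the classifier. Reaching the optimal error is hard for statistical queries [11, 12]. With three or more classes, even a fixed known singular CM can be hard [13]. Kernel methods tolerate arbitrary noise in time exponential in $1/\gamma$ [14]. Recent robust multiclass algorithms restrict the feature distribution [15, 16].

We use several known tools. Our calibration routine is multicalibration [17] with polynomial tests [18] and the kernel auditor of [19]. Inequality (3) is a weighted form of the moment bounds in [18]. The polynomials in Lemma 2 come from Newman's approximation of the sign function [20], as used for combinations of halfspaces in [21, 22]. The new step is to iterate (3) against these polynomials. The lower bound combines the correlation method of [23, 24] with the idea of choosing noise that erases low-degree structure [11, 12].

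## 2. Methods

### 2.1. Image-Dependent Observation Model

An image is represented by a vector $x\in\mathbb R^d$ with $\|x\|\le1$, drawn from an unknown distribution. Its true class is $y=y(x)\in\{1,\dots,L\}$, where $L\ge2$. An annotator $r\in\{1,\dots,R\}$ is chosen uniformly and independently of $x$, and reports $\tilde y=i$ with probability $A^{(r)}_{iy}(x)$. The column-stochastic matrices $A^{(r)}(x)$ are unknown measurable functions. The learner receives independent triples $(x,r,\tilde y)$.

Let $z\in\mathbb R^{RL}$ be the one-hot encoding of $(r,\tilde y)$. Define the *crowd response* and the pooled label distribution by
$$q(x)=\mathbb E[z\mid x],\qquad \bar q_i(x)=\Pr(\tilde y=i\mid x).$$

The learner is given $k\ge1$, $\gamma\in(0,\tfrac12]$ and $\sigma,\beta\in(0,1]$. Some conditions below are required only on a set of *regular* images, whose probability is at least $1-\mu$. The abstract describes the case $\mu=0$.

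**A1 (Separated classes).** For each pair of classes there are vectors $w_1,\dots,w_k$ of norm at most 1 such that no image of one class has the same sign pattern $(\operatorname{sign} w_l\cdot x)_{l\le k}$ as an image of the other. Regular images of these two classes satisfy $|w_l\cdot x|\ge\gamma$ for all $l$.

**A2 (Cancellable confusion).** For each class $i$ there is an unknown $b_i\in\mathbb R^{RL}$ with $\|b_i\|\le1$ such that

* $|b_i\cdot q(x)|\le\mu$ on every image outside class $i$;
* $b_i\cdot q(x)\ge\sigma$ on regular images of class $i$.

**A3 (Dominance).** Regular images satisfy $\bar q_y(x)\ge\bar q_j(x)+\beta$ for all $j\ne y$.

Assumption A1 covers multiclass linear classifiers with a margin ($k=1$). It also covers networks of any depth whose first layer has $k$ threshold units with a margin. A3 compares entries within a column of the mean CM, whereas [1] compares within a row. The two notions agree for fixed symmetric matrices.

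Assumption A2 holds with $\mu=0$ in the following models.

* *Latent sources of difficulty*, as in [7]. Let $A^{(r)}(x)=\sum_{a=1}^K\lambda_a(x)A_a^{(r)}$, where the probability vector $\lambda(x)$ is an arbitrary function of $x$. Suppose the $RL\times KL$ block matrix $(A_a^{(r)})_{r,a}$ has full column rank, with least singular value $\sigma_0$. Sum the $K$ rows of its pseudoinverse that belong to class $i$, and rescale. This gives $b_i\cdot q=\sigma\mathbf 1_{y=i}$ with $\sigma=\sigma_0/(R\sqrt K)$.

  Stacked probability vectors span a space of dimension $R(L-1)+1$, so the rank condition holds generically once $R\ge2K$. The case $K=1$ is the model of [1] with a full-rank stack of CMs.

* *Shared mistakes*, in the spirit of [8]. With probability $\lambda(x)\ge\lambda_0$, annotator $r$ follows a fixed CM $A^{(r)}$. Otherwise the label comes from an arbitrary image-dependent distribution common to all annotators. Suppose the stack of the matrices $A^{(r)}-R^{-1}\sum_{r'}A^{(r')}$ has full column rank, with least singular value $\sigma_0$. Its pseudoinverse annihilates every vector with $R$ equal blocks, so A2 holds with $\sigma=\lambda_0\sigma_0/R$.

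* *Additional arbitrary annotators.* If an unknown fraction $f$ of the annotators satisfies A2, then the whole crowd does, with $f\sigma$ in place of $\sigma$.

### 2.2. Joint Estimation of Crowd Response and True Labels

We maintain a soft classifier $h$, whose values are probability vectors in $\mathbb R^L$. Its error and its joint CM with the crowd are
$$\operatorname{err}(h)=\mathbb E[1-h_y(x)],\qquad C(h)_{ij}=\mathbb E[\mathbf 1_{\tilde y=i}\,h_j(x)].$$
The method of [1] lowers a trace over CMs that fit the data. We raise $\operatorname{tr}C(h)$ over classifiers, using an auxiliary predictor to find directions of ascent.

For a predictor $\hat q$ with values in the unit ball of $\mathbb R^{RL}$, put
$$\zeta=\tfrac12\big(\hat q(x),h(x),x\big),\qquad \Phi(\zeta)=(1,\zeta,\zeta^{\otimes2},\dots).$$
Then $\langle\Phi(\zeta),\Phi(\zeta')\rangle=1/(1-\zeta\cdot\zeta')$ and $\|\Phi(\zeta)\|\le2$. We call $\hat q$ *$\eta$-calibrated for $h$* if
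$$\Gamma=\mathbb E\big[(z-\hat q(x))\otimes\Phi(\zeta)\big]$$
has Hilbert–Schmidt norm at most $\eta$.

Fix a target error $\varepsilon\in(0,1]$. Decreasing $\gamma$ by less than a factor of two, assume $\gamma=2^{-\ell}$ for an integer $\ell\ge1$. Set
$$\xi=\frac{\sigma\varepsilon}{2L},\qquad g=\frac{\beta\xi^2}{8},\qquad \eta=\theta^{2736\,k^3\ell^2},\tag{1}$$
where $\theta$ is the largest power of $\frac12$ not exceeding $\sigma g^4/(3kL)$. Throughout Section 2 we assume $\mu\le\theta^{36}$.

**Algorithm (trace ascent).** Start with uniform $h$, and repeat:

1. Compute a predictor $\hat q$ that is $\eta$-calibrated for $h$.
2. For each class $i$, use fresh samples to estimate, within $g/4$ in Frobenius norm,
$$G_i=\mathbb E\big[(\mathbf 1_{\tilde y=i}-h_{\tilde y}(x))\,\hat q(x)\hat q(x)^{\top}\big].$$
3. If all eigenvalues of all estimates are below $3g/4$, return $h$.
4. Otherwise choose $i$ and a unit eigenvector $b$ with eigenvalue at least $3g/4$, and update
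$$h(x)\leftarrow h(x)+(b\cdot\hat q(x))^2\,\big(e_i-h(x)\big).$$

The update is a convex combination of $h(x)$ and $e_i$, so $h$ remains a soft classifier. Running times count arithmetic operations on real numbers.

### 2.3. Justification of Trace Ascent

We first show that step 1 can be carried out. We then show that a calibrated predictor inherits the cancellations in A2, and that these provide an ascent direction whenever $h$ is inaccurate.

**Lemma 1 (Calibration).** *Given $h$, an $\eta$-calibrated predictor can be computed with probability $1-\delta$ using $\operatorname{poly}(d,R,L,1/\eta,1/\delta)$ samples, operations and evaluations of $h$.*

*Proof.* Start with $\hat q=0$. Use fresh samples to form an empirical mean $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\eta/4$. The summands have norm at most 4, so Chebyshev's inequality gives a polynomial sample size. If $\|\hat\Gamma\|\le3\eta/4$, stop.

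Otherwise let $f(x)=\hat\Gamma\Phi(\zeta)/\|\hat\Gamma\|$. Then $\|f(x)\|\le2$ and
$$\mathbb E\langle z-\hat q,f\rangle=\langle\Gamma,\hat\Gamma\rangle/\|\hat\Gamma\|\ge\eta/2.$$
Replace $\hat q$ by the projection of $\hat q+\eta f/8$ onto the unit ball. Since $z$ lies in that ball, $\mathbb E\|z-\hat q\|^2$ decreases by at least $\eta^2/8-\eta^2/16=\eta^2/16$. It starts at 1, so there are at most $16/\eta^2$ updates.

Both $\|\hat\Gamma\|$ and $f(x)$ are computed from the kernel and the stored samples. Given $h(x)$, we evaluate $\hat q(x)$ by one pass through the updates. ∎

From now on, let $\hat q$ be $\eta$-calibrated for $h$, and write
$$t_i=b_i\cdot q(x),\qquad \alpha_i=b_i\cdot\hat q(x).$$
Both lie in $[-1,1]$.

Consider polynomials $F$ in the variables $\alpha_i$, $h_i(x)$ and $w\cdot x$ with $\|w\|\le1$. Let $\|F\|$ be the sum of the absolute coefficients, with a monomial of degree $m$ weighted by $2^m$. This norm is submultiplicative and bounds $|F|$.

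Each variable is a linear form of norm at most 2 in $\zeta$. Hence $F$ is a linear form of norm at most $\|F\|$ in $\Phi(\zeta)$, and calibration gives
$$\big|\mathbb E[(t_i-\alpha_i)F]\big|\le\eta\|F\|.\tag{2}$$
Since $\alpha_i^2\le t_i^2-2(t_i-\alpha_i)\alpha_i$, every nonnegative polynomial $F$ satisfies
$$\mathbb E[\alpha_i^2F]\le\mathbb E[t_i^2F]+4\eta\|F\|.\tag{3}$$
Finally, A2 gives, for every function $f$ with values in $[0,1]$,
$$\mathbb E[t_if]\ge\sigma\,\mathbb E[\mathbf 1_{y=i}f]-3\mu.\tag{4}$$

We would like to apply (3) with $F=\mathbf 1_{y\ne i}$, but polynomials approximating this function can have exponentially large norm. We instead use polynomials whose *ratio* separates two classes, and apply (3) repeatedly.

**Lemma 2 (Inherited Cancellation).** *Under A1 and A2, every class $j$ satisfies $\mathbb E[\alpha_j^2\mathbf 1_{y\ne j}]\le g^4$.*

*Proof.* Fix $i\ne j$. Let $s_l=w_l\cdot x$ for the vectors that separate this pair, and let $v=\alpha_i\alpha_j$. Define the integers
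$$\rho=36\log_2(1/\theta),\quad J=2k\ell,\quad D=k\rho J^2,\quad c=6k\rho J,\quad M=18kJ^2.$$
Our choices give $\rho\ge72$, $k\le2^\rho$, $\mu\le2^{-\rho}$ and $\eta=2^{-19D}$.

*Step 1: a weight that splits between the two classes.* Let
$$N(s)=\prod_{a=1}^{J}(1+2^as)^{2\rho}.$$
Then $N\ge0$, $N(s)+N(-s)\ge1$ and $\|N\|\le2^{4\rho J^2}$.

If $2^{-J}\le s\le1$, some $a\le J$ has $2^as\in[1,2]$. For this $a$ we have $|1-2^as|\le(1+2^as)/3$, and for all others $|1-2^as|\le1+2^as$. Therefore
$$N(-s)\le9^{-\rho}N(s)\qquad(2^{-J}\le s\le1).\tag{5}$$

For a sign pattern $e\in\{\pm1\}^k$, define
$$P_e=\prod_{l=1}^k(s_l/\gamma)^{2c}N(e_ls_l),\qquad W=\sum_eP_e=\prod_{l=1}^k(s_l/\gamma)^{2c}\big(N(s_l)+N(-s_l)\big).$$
Let $P$ be the sum of $P_e$ over the patterns taken by images of class $i$, and let $Q=W-P$. Both are nonnegative. Using $\gamma^k=2^{-J/2}$ and $cJ=6D$, we obtain:

* (a) $\|P\|+\|Q\|\le2^k(2/\gamma)^{2ck}2^{4D}\le2^{17D}$.
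* (b) $W\ge1$ on regular images of class $i$ or $j$.
* (c) If some $|s_l|<2^{-J}$, then $W\le2^{-cJ}2^{k+4D}\le2^{-D}$.

Suppose instead that all $|s_l|\ge2^{-J}$. By (5), the image's own sign pattern contributes at least $(1-k9^{-\rho})W$ to $W$. By A1, it follows that $Q\le k9^{-\rho}W$ on class $i$ and $P\le k9^{-\rho}W$ on class $j$.

By A2, $t_j^2\le\mu^2$ off class $j$ and $t_i^2\le\mu^2$ off class $i$. Since $\mu^2+k9^{-\rho}\le2^{-\rho}$, these bounds and (c) show that, on every image of every class,
$$t_j^2P+t_i^2Q\le2^{-\rho}W+2^{-D}.\tag{6}$$

*Step 2: contraction.* Put $X_m=\mathbb E[v^{2m}W]$. For $1\le m\le M$,
$$X_m=\mathbb E\big[\alpha_j^2\cdot\alpha_i^2v^{2m-2}P\big]+\mathbb E\big[\alpha_i^2\cdot\alpha_j^2v^{2m-2}Q\big].$$
Apply (3) to the leading square in each term, and bound the other square by 1. This gives
$$X_m\le\mathbb E\big[v^{2m-2}(t_j^2P+t_i^2Q)\big]+16^m\eta\,(\|P\|+\|Q\|).$$
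Since $4M\le D$, the last term is at most $2^{-D}$ by (a). With (6),
$$X_m\le2^{-\rho}X_{m-1}+2\cdot2^{-D}.$$
Now $X_0\le2^{17D}$ and $\rho M=18D$, so $X_M\le5\cdot2^{-D}$. By (b), Hölder's inequality and $D/(2M)=\rho/36$,
$$\mathbb E[|v|\mathbf 1_{y=j}]\le X_M^{1/(2M)}+\mu\le2\theta+\mu.\tag{7}$$

*Step 3: identifying the small factor.* Because $\alpha_i\alpha_j^2=\alpha_jv$, two applications of (2) give
$$\mathbb E[t_i\alpha_j^2]\le\mathbb E[t_jv]+8\eta\le2\theta+2\mu+8\eta,$$
where the second inequality uses (7) and A2. By (4),
$$\sigma\,\mathbb E[\alpha_j^2\mathbf 1_{y=i}]\le2\theta+5\mu+8\eta\le3\theta.$$
Summing over $i\ne j$ gives $\mathbb E[\alpha_j^2\mathbf 1_{y\ne j}]\le3L\theta/\sigma\le g^4$. ∎

The proof involves only two classes at a time, because A2 silences all the others in (6). This is why $L$ does not appear in the exponent of the running time.

**Lemma 3 (Ascent Direction).** *Under A1–A3, if $\operatorname{err}(h)\ge\varepsilon/2$, then some $G_i$ has an eigenvalue of at least $g$.*

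*Proof.* Choose $i$ with $\mathbb E[\mathbf 1_{y=i}(1-h_i)]\ge\varepsilon/(2L)$, and let $S$ be the set of regular images of class $i$. By (2) and (4),
$$\mathbb E[\alpha_i(1-h_i)]\ge\xi-3\mu-3\eta.$$
By Lemma 2, images outside class $i$ contribute at most $g^2$ to the left side. Irregular images contribute at most $\mu$. Thus $\mathbb E[\alpha_i(1-h_i)\mathbf 1_S]\ge\xi/2$, and Cauchy–Schwarz gives
$$\mathbb E[\alpha_i^2(1-h_i)\mathbf 1_S]\ge\xi^2/4.$$

On $S$, assumption A3 gives $\bar q_i-h\cdot\bar q\ge\beta(1-h_i)$. Elsewhere this quantity is at least $-1$. Using Lemma 2 again,
$$b_i^\top G_ib_i=\mathbb E\big[\alpha_i^2(\bar q_i-h\cdot\bar q)\big]\ge\beta\xi^2/4-g^4-\mu\ge g.$$
Since $\|b_i\|\le1$, the claim follows. ∎

**Theorem 1 (Image-Dependent Annotators).** *There is an absolute constant $C_0$ with the following property. Let $n=kL/(\sigma\beta\varepsilon)$, and suppose A1–A3 hold with $\mu\le n^{-C_0}$. From one label per image, trace ascent returns, with probability at least $0.99$, a function $h$ such that $\hat y(x)=\arg\max_ih_i(x)$ satisfies*
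$$\Pr(\hat y\ne y)\le\varepsilon.$$
*Its sample size, its running time and the time to evaluate $h$ are at most*
$$\operatorname{poly}(d,R)\cdot n^{O(k^3\log^2(1/\gamma))}.$$

*Proof.* We have $\theta\ge n^{-O(1)}$, so $\mu\le\theta^{36}$ for a suitable $C_0$. Suppose that all estimates have the prescribed accuracy.

Step 4 changes $\operatorname{tr}C(h)=\mathbb E[h_{\tilde y}(x)]$ by exactly $b^\top G_ib$, which is at least $g/2$. The trace lies in $[0,1]$, so there are at most $2/g$ updates.

At termination every $G_i$ has all eigenvalues below $g$. Lemma 3 then gives $\operatorname{err}(h)<\varepsilon/2$. If $\hat y\ne y$, then $h_y\le\frac12$, so $\Pr(\hat y\ne y)\le\varepsilon$.

The algorithm forms $\operatorname{poly}(L,1/\eta)$ estimates in total. By Chebyshev's inequality and a union bound, $\operatorname{poly}(L,1/\eta)$ fresh samples for each make all of them accurate with probability $0.99$. Evaluating $h(x)$ takes one pass through the stored updates, keeping the current values of $h(x)$ and $\hat q(x)$. The total cost is $\operatorname{poly}(d,R,L,1/\eta)$, and (1) gives the stated bound. ∎

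The output also describes the annotators. For every $r$, the observable table $\Pr(\tilde y=i,\hat y=j\mid r)$ is within $2\varepsilon$ in entrywise $\ell_1$ distance of the true table $\Pr(\tilde y=i,y=j\mid r)$.

A strict margin is not required, because the allowed $\mu$ does not depend on $\gamma$. If $\Pr(|w\cdot x|<t)\le Bt$ for all unit $w$ and all $t>0$, then the margin $\gamma=\mu/(BkL^2)$ fails with probability at most $\mu/2$. The running time remains quasi-polynomial in $n$ and $B$ for constant $k$.

Finally, dominance may fail on a constant fraction of the images when $b_i\cdot q$ is constant on class $i$, as in the latent-difficulty model.

**Proposition 1 (Partial Dominance).** *Drop A3 from Theorem 1, and suppose that $b_i\cdot q=\sigma$ on regular images of class $i$, for every $i$. With the same probability and cost, the output satisfies*
$$\operatorname{tr}C(h)\ge\Pr(\tilde y=y)-\varepsilon.$$
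*If the inequality in A3 fails on a set of probability $\nu$, then $\operatorname{err}(h)\le(2\nu+\varepsilon)/\beta$.*

*Proof.* Neither termination nor Lemma 2 uses A3. Consider the last round, and let $\chi=\sigma\mathbf 1_{y=i}$. Then $\mathbb E|t_i-\chi|\le3\mu$. By (2) and Lemma 2,
$$\mathbb E(\alpha_i-\chi)^2=\mathbb E[(\alpha_i-\chi)(\alpha_i-\sigma)]+\sigma\mathbb E[\alpha_i\mathbf 1_{y\ne i}]\le3\eta+6\mu+g^2\le2g^2.$$
Hence $\mathbb E|\alpha_i^2-\chi^2|\le3g$. Since $b_i^\top G_ib_i<g$ at termination,
$$\sigma^2\,\mathbb E\big[\mathbf 1_{y=i}(\bar q_i-h\cdot\bar q)\big]\le4g.$$
Summing over $i$ gives $\Pr(\tilde y=y)-\operatorname{tr}C(h)\le4gL/\sigma^2\le\varepsilon$. The left side is at least $\beta(\operatorname{err}(h)-\nu)-\nu$, which gives the second claim. ∎

## 3. Cost of Ignoring Individual Annotators

Under A3, the pooled labels already determine the true class of every regular image. We now show that extracting it from them can be exponentially harder.

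A statistical query (SQ) algorithm [23] sees the data only through expectations of functions with values in $[-1,1]$, each answered within a tolerance $\tau$.

**Theorem 2 (Pooled or Single Annotators).** *For every sufficiently large even $m$, there is a family of problems with $L=2$, $R=4$ and $d=O(m^2)$ such that:*

1. *A1–A3 hold with $\mu=0$, $k=1$, $\gamma=\Omega(m^{-2})$ and absolute constants $\sigma,\beta$.*
2. *Every annotator is correct with probability at least $0.9$ on every image.*
3. *Suppose an SQ algorithm sees only the pooled pairs $(x,\tilde y)$, or only those of one fixed annotator. If it reaches error $1/(10\sqrt m)$ with probability $2/3$ on every problem in the family, using $T$ queries of tolerance $\tau$, then $T/\tau^2\ge2^{\Omega(m)}$.*

*Proof.* *The classifier.* Draw $p\in\{1,2\}$ and $u\in\{\pm1\}^{2m}$ uniformly, and set $x=e_p\otimes u\otimes u/(2m)$. A problem is specified by two $m$-element sets $S_1,S_2$ of coordinates. Name the classes 0 and 1, and put
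$$H=\tfrac12\sum_{a\in S_p}u_a\in\mathbb Z,\qquad y=\mathbf 1_{H=0}.$$
The function $H^2-\frac12$ is linear in $x$, with coefficient norm $O(m^2)$, and its absolute value is at least $\frac12$. This gives A1.

*The annotators.* Let
$$F(H)=\frac1{2\pi}\int_{-\pi/40}^{\pi/40}e^{\mathrm i\omega H}\,d\omega,\qquad \kappa_1=(1,1,0,2),\qquad\kappa_2=(0,2,1,1),$$
and define
$$\Pr(\tilde y=1\mid x,r)=0.05+0.9\,\big(y-\kappa_{p,r}F(H)\big).$$
The function $F$ is real and even, and $|F|\le1/40$. This gives claim 2 and A3.

The weights $(3,-1,3,-1)/4$ sum to one and are orthogonal to both $\kappa_1$ and $\kappa_2$. Combining the four annotators with these weights yields $0.05+0.9y$. Since the entries of $q$ sum to one, both $y$ and $1-y$ are fixed linear functions of $q(x)$. This gives A2.

*The lower bound.* In the pooled labels, the coefficient $\kappa$ averages to 1 for both values of $p$. For any single annotator, it equals 1 for one value of $p$. Fix such a $p$, fix the other set, and vary $S=S_p$. On this half of the images, the probability of label 1 is $0.05+0.9f_S(u)$, where
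$$f_S=y-F(H)=\frac1{2\pi}\int_{\pi/40<|\omega|\le\pi}e^{\mathrm i\omega H}\,d\omega.$$
Independence of the coordinates of $u$ gives
$$|f_S|\le1,\qquad|\mathbb E[f_Sf_{S'}]|\le\cos(\pi/80)^{|S\triangle S'|}.$$

Group the coordinates into $m$ pairs. Use each word of a binary code of length $m$ and distance at least $m/4$ to choose one coordinate from each pair. By the Gilbert–Varshamov bound, this gives $2^{\Omega(m)}$ sets with $|S\triangle S'|\ge m/2$. Keep $Z=2^{\Omega(m)}$ of them, with $Z\cos(\pi/80)^{m/2}\le1$. The Gram matrix of the $f_S$ then has operator norm at most 2, so
$$\sum_S\big(\mathbb E[\psi f_S]\big)^2\le2\qquad\text{whenever }|\psi|\le1.\tag{8}$$

Let the oracle answer as if $f_S$ were zero whenever this is within tolerance. Fix the algorithm's random bits, and follow the run in which all answers are of this kind. The answer to a query $\phi$ is off by $0.9\,\mathbb E[\psi f_S]$, where $\psi=(\phi(x,1)-\phi(x,0))/2$ on the chosen half. By (8), this run is the actual one for all but $2T/\tau^2$ sets.

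Let $\hat y$ be the output of this run. We have $\Pr(H=0)\ge1/\sqrt{2m}$. If $\hat y$ has the required error for $S$, then on the chosen half
$$\mathbb E[\hat yf_S]\ge\frac{39}{40\sqrt{2m}}-\frac{2}{10\sqrt m}\ge\frac1{3\sqrt m}.$$
By (8), this holds for at most $18m$ sets. Averaging over the random bits gives $\frac23Z\le2T/\tau^2+18m$. ∎

With annotator identities, Theorem 1 solves these problems in time $\exp(O(\log^3m))$. The separation also holds within the SQ model. On these problems our proofs use polynomials of degree only $\operatorname{polylog}m$. We may therefore truncate $\Phi$ at that degree, and estimate the coordinates of $\Gamma$ and $G_i$ with quasi-polynomially many queries of inverse quasi-polynomial tolerance.

## 4. Discussion and Conclusion

A margin classifier can be learned from singly labelled images without estimating how confusion varies with the image. It suffices that unknown linear combinations of the annotators cancel the confusion and that the average annotator favours the true label. Calibration transfers these cancellations to a predictor we can compute. Discarding annotator identities can raise the SQ cost from quasi-polynomial to exponential.

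We do not obtain polynomial time for inverse-polynomial margins. For $k=2$, such a bound would learn intersections of two margin halfspaces from clean labels in polynomial time, which to our knowledge is open [25]. For $k=1$, we have neither a polynomial-time algorithm under A2 nor a lower bound.

Our constants are not practical, and the output need not belong to the class in A1. Like [1], we assume that each image has one true class. Extending the guarantee to ambiguous images with image-dependent confusion remains open.
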